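# A ray criterion for min-sup duality in convex infinite optimization on product spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Let (P) be a convex problem with lower semicontinuous data and arbitrarily many constraints, and let (Δ) be its surrogate dual. Goberna, López and Volle proved that $\min(P)=\sup(\Delta)$ when $\sup(\Delta)<+\infty$, the common recession cone of the data is a linear space, and some Lagrangian is weakly inf-locally-compact. We show that, on an arbitrary product of locally convex spaces, the last assumption is only needed for one factor at a time, provided that a digraph describing the interaction of the factors has no ray (infinite directed path), or only rays along which the variables are linearly controlled. The case of one factor contains their theorem. When all the factors are finite dimensional, no compactness assumption remains. The criterion is exact: a digraph guarantees the min-sup property for all problems satisfying the other assumptions if and only if it has no ray. On products of lines, the condition on rays can be replaced by a bound on the width of a linear description of the recession cone. We give applications to the finite intersection property, to problems on trees without infinite branches, and to linear programs with infinitely many nonnegative variables.

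**Keywords** Convex infinite programming · Duality · Recession cone · Rayless digraph

**Mathematics Subject Classification** Primary 90C25; Secondary 49N15 · 46N10 · 05C63

## 1 Introduction

Given a non-empty closed convex subset $C$ of a real separated locally convex space $X$, a non-empty set $T$, and proper lower semicontinuous (lsc) convex functions $f$ and $f_t$, $t\in T$, on $X$, consider the *convex infinite problem*

$$(P)\qquad \inf_x f(x),\ \text{ s.t. } x\in C,\ f_t(x)\le 0,\ t\in T,$$

with optimal set $S(P)$. Let $\mathbb R^{(T)}_+$ be the cone of finitely supported nonnegative multipliers and $\mathbb P(T):=\mathbb R_+^{(T)}\setminus\{0\}$. With the rule $0\times(+\infty)=0$, the *surrogate dual* of (P) is

$$(\Delta)\qquad \sup_{\lambda\in\mathbb P(T)}\ \inf_{x\in C}\Big(f(x)+\sum_{t\in T}\lambda_tf_t(x)\Big).$$

The values of the Lagrangian and perturbational duals lie between $\sup(\Delta)$ and $\inf(P)$ [7, (1.1)]. Hence the *min-sup property* $\min(P)=\sup(\Delta)$ closes all three gaps. The recession cone of (P) is

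$$\operatorname{rec}(P):=C_\infty\cap[f_\infty\le0]\cap\bigcap_{t\in T}[(f_t)_\infty\le0].$$

The main result of Goberna, López and Volle [7, Theorem 2], which refines [6], makes three assumptions:

* **(H1)** $\sup(\Delta)<+\infty$;
* **(H2)** $\operatorname{rec}(P)$ is a linear space;
* **(LC)** for some $\bar\lambda\in\mathbb R^{(T)}_+$, the sublevel sets of $f+\sum_t\bar\lambda_tf_t$ in $C$ are weakly locally compact.

It concludes that $\min(P)=\sup(\Delta)\in\mathbb R$, with $S(P)$ equal to a non-empty weakly compact convex set plus a finite dimensional linear space. In finite dimensions (LC) is automatic, and results of this kind go back to Rockafellar [14]. Dinh, Goberna, López and Volle [3, Theorem 3.1] treat consistent problems and duals with restricted supports. They assume, in place of (LC), that a dual value function is convex and quasicontinuous on $X^*$, and their corollaries verify quasicontinuity through (LC). The more recent papers [1, 8] work under Slater-type conditions.

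Condition (LC) is severe when there are infinitely many variables. For instance, it fails for every problem with continuous affine data on $C=\mathbb R^{\mathbb N}_+$, and duality for such linear programs has been obtained under additional regularity or summability conditions (see, e.g., [5, 15]). Yet (LC) cannot simply be deleted (Example 1). The closest result we know in which a recession condition replaces compactness is due to Pennanen and Perkkiö [13]. It concerns stochastic programs with finitely many stages and finite dimensional decisions at each stage.

In this paper $X=\prod_{i\in I}X_i$ is a product of arbitrarily many locally convex spaces, called *blocks*. We keep (H1) and (H2), and we ask for a weak form of (LC) on each block separately, a requirement which is void for finite dimensional blocks. We then determine exactly which patterns of interaction between the blocks guarantee the min-sup property: they are the digraphs without a ray.

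The paper is organized as follows. Section 2 attaches a barrier cone to (P) and reduces the problem to showing that this cone is a linear space. Section 3 contains the main result, Theorem 1, which includes [7, Theorem 2] and also allows certain rays. Its converse, Theorem 2, shows that every digraph with a ray carries a problem with a duality gap. Section 4 gives applications to intersections of convex cylinders and to problems on trees. Section 5 proves a second criterion, for $X=\mathbb R^I$ (Theorem 3), and applies both criteria to linear infinite problems.

## 2 The barrier cone of a convex infinite problem

We first fix the notation. We write $\operatorname{co}A$, $\operatorname{cone}A$, $A^-$ and $A^\perp$ for the convex hull, the convex conical hull (with the origin), the negative polar cone and the annihilator of a set $A$, and $\delta_A$ for its indicator function. The class of proper lsc convex functions on $X$ is $\Gamma(X)$. For $g\in\Gamma(X)$, with conjugate $g^*$ and recession function $g_\infty$, one has (see, e.g., [17])

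$$[g_\infty\le0]=(\operatorname{dom}g^*)^-=\{d:\ g(x+d)\le g(x)\ \text{for all }x\in X\}.\tag{2.1}$$

From now on $X=\prod_{i\in I}X_i$, where $I\neq\emptyset$ and each $X_i$ is a separated locally convex space. The dual of this product is $X^*=\bigoplus_{i\in I}X_i^*$, and its weak topology is the product of the weak topologies. We regard $X_i^*$ as a subspace of $X^*$, so that each $v\in X^*$ is a finite sum $\sum_iv_i$ with $v_i\in X_i^*$. For $R\subset I$ we put

$$X_R:=\{x\in X:\ x_i=0\ \text{for all } i\notin R\},\qquad X_R^*:=\sum_{i\in R}X_i^*.$$

Let $\mathcal V$ be the set of triples $(u,\alpha,c)\in X^*\times\mathbb R_+\times\mathbb R$ for which there is $\lambda\in\mathbb R_+^{(T)}$ with

$$\langle u,x\rangle\le\alpha f(x)+\sum_{t\in T}\lambda_tf_t(x)+c\quad\text{for all }x\in C.\tag{2.2}$$

This is a convex cone. Its projection $B$ on $X^*$ will be called the *barrier cone* of (P). Whenever their last entry is finite, the triples

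$$(u,0,\delta_C^*(u)),\qquad (u,1,f^*(u)),\qquad (u,0,f_t^*(u))\tag{2.3}$$

belong to $\mathcal V$. Thus $B$ contains

$$\mathcal A_P:=\operatorname{dom}\delta_C^*\cup\operatorname{dom}f^*\cup\bigcup_{t\in T}\operatorname{dom}f_t^*,$$

and $B^-\subset\mathcal A_P^-=\operatorname{rec}(P)$ by (2.1).

**Lemma 1** *Under* (H1), $B^-=\operatorname{rec}(P)$.

*Proof* Let $d\in\operatorname{rec}(P)$ and let (2.2) hold. By (H1), there is $x\in C$ at which $f$ and all $f_t$, $t\in\operatorname{supp}\lambda$, are finite. The right-hand side of (2.2) is bounded above on the half-line $x+\mathbb R_+d\subset C$. Hence $\langle u,d\rangle\le0$. □

Our blockwise substitute for (LC) is the following.

**Definition 1** The block $i$ is *regular* if there exist $\alpha\ge0$, $\kappa\in\mathbb R$, a $w^*$-closed affine subspace $A\subset X_i^*$ of finite codimension, and a non-empty set $U\subset A$, open in $A$ for the Mackey topology $\tau(X_i^*,X_i)$, such that $(u,\alpha,\kappa)\in\mathcal V$ for all $u\in U$.

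We shall assume:

* **(H3)** every block is regular.

**Remark 1** The block $i$ is regular in each of the following cases.

(a) $X_i$ is finite dimensional. Take $A=U=\{0\}$ and $\alpha=\kappa=0$.

(b) There are $\alpha\ge0$, $\lambda\in\mathbb R_+^{(T)}$ and $\varphi\in\Gamma(X_i)$, with weakly locally compact sublevel sets, such that
$$\varphi(x_i)\le\alpha f(x)+\sum_t\lambda_tf_t(x)\quad\text{for all }x\in C.$$
Indeed, by [10, Theorem 7.7.6] (see also [3, Lemma 3.2]), $\varphi^*$ is Mackey *quasicontinuous*. This means that the affine hull of its domain is $w^*$-closed and of finite codimension, that the relative interior of its domain is non-empty, and that its restriction to this relative interior is continuous. So $\varphi^*\le\kappa$ on a set $U$ as in Definition 1.

(c) $I=\{i\}$ and the function $\inf_\lambda(f+\delta_C+\sum_t\lambda_tf_t)^*$ is quasicontinuous, where $\lambda$ ranges over $\mathbb P(T)$ or over $\mathbb R_+^{(T)}$. Take $\alpha=1$.

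**Lemma 2** *Let the block $i$ be regular. Then there exist an absolutely convex weakly compact set $W_i\subset X_i$, a polytope $Q_i=-Q_i\subset X_i^*$, and numbers $\alpha_i\ge0$, $\kappa_i$, such that every $w$ in the polar $W_i^\circ\subset X_i^*$ can be written as*
$$w=b+a,\qquad (b,\alpha_i,\kappa_i)\in\mathcal V,\quad a\in Q_i.\tag{2.4}$$
*Moreover, if $\gamma>0$, any linear form on $X_i^*$ which is at most $\gamma$ on $W_i^\circ$ is the evaluation at a point of $\gamma W_i$.*

*Proof* Take $\alpha_i,\kappa_i,A,U$ as in Definition 1, and $w_0\in U$. There is a $w^*$-continuous linear projection $q$ of $X_i^*$ with finite dimensional range and kernel $A-w_0$. The map $w\mapsto w_0+w-q(w)$ is Mackey continuous, takes its values in $A$, and sends $0$ to $w_0$. Hence there is an absolutely convex weakly compact set $W_i$ such that this map sends $W_i^\circ$ into $U$ and $q(W_i^\circ)$ is bounded. Put $b=w_0+w-q(w)$ and $a=q(w)-w_0$, and let $Q_i$ be a symmetric polytope containing $q(W_i^\circ)-w_0$.

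The last assertion is the bipolar theorem for the pairing of $X_i^*$ with its algebraic dual, in which $W_i$ is compact and therefore closed. □

The next proposition adapts to products the Hahn–Banach argument behind the classical subdifferentiability criteria (compare [10, 11]).

**Proposition 1** *Assume* (H1) *and* (H3)*, and that $B$ is a linear space. Then $\min(P)=\sup(\Delta)\in\mathbb R$, and $S(P)$ is the sum of a non-empty weakly compact convex set and the linear space $\operatorname{rec}(P)$. The projection of $\operatorname{rec}(P)$ on each block is finite dimensional.*

*Proof* Fix $t_0\in T$, $u_0\in\operatorname{dom}f^*$ and $u_1\in\operatorname{dom}f_{t_0}^*$. Since $B$ is linear, an inequality (2.2) holds for $u=-u_0-u_1$. Add to it the Fenchel inequalities for $u_0$ and $u_1$, and divide by $1+\alpha$. This gives $\lambda'\in\mathbb P(T)$ and $\gamma\in\mathbb R$ such that
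$$f+\sum_t\lambda'_tf_t\ge\gamma\quad\text{on }C.$$
Together with (H1), this shows that $\beta:=\sup(\Delta)$ is finite.

Let $(0,\alpha,c)\in\mathcal V$, with multiplier $\lambda$. For every $\theta>0$,
$$(1+\theta\alpha)f+\sum_t(\lambda'_t+\theta\lambda_t)f_t\ge\gamma-\theta c\quad\text{on }C,$$
so that $(1+\theta\alpha)\beta\ge\gamma-\theta c$. Letting $\theta\to\infty$ we get $\alpha\beta+c\ge0$. Since $\mathcal V$ is a convex cone and $B=-B$, it follows that
$$p(u):=\inf\{\alpha\beta+c:\ (u,\alpha,c)\in\mathcal V\}$$
is a real-valued sublinear function on $B$. For $x\in X$,
$$\langle u,x\rangle\le p(u)\ \text{ for all }u\in B\iff x\text{ is feasible and }f(x)\le\beta.\tag{2.5}$$
Here "$\Leftarrow$" follows from (2.2), and "$\Rightarrow$" follows from (2.3) and the equality $g=g^{**}$ for $g\in\Gamma(X)$.

Choose an algebraic complement $N$ of $B$ in $X^*$, and extend $p$ by setting $p(b+n):=p(b)$ for $b\in B$, $n\in N$. By (2.4), $p\le\alpha_i\beta+\kappa_i+\max_{Q_i}p$ on $W_i^\circ$. So $p\le\gamma_i$ on $W_i^\circ$ for some $\gamma_i>0$. By Lemma 2, each linear form $\xi\le p$ on $X^*$ is the evaluation at a point of the weakly compact set $\prod_i\gamma_iW_i$. Such forms exist by the Hahn–Banach theorem. Therefore
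$$\Sigma:=\{x\in X:\ \langle u,x\rangle\le p(u)\ \text{for all }u\in X^*\}$$
is non-empty, convex and weakly compact. By (2.5) and weak duality, $\min(P)=\beta$, and $S(P)$ is the set described in (2.5).

Lemma 1 gives $\operatorname{rec}(P)=B^\perp$, so $\Sigma+\operatorname{rec}(P)\subset S(P)$. Conversely, let $x\in S(P)$. The linear form $b+n\mapsto\langle b,x\rangle$ is majorized by $p$, so it is the evaluation at some $y\in\Sigma$, and $x-y\in B^\perp$.

Finally, let $d\in B^\perp$. If the finitely many vertices of $Q_i$ vanish at $d$, then by (2.4) so does every element of the absorbing set $W_i^\circ$, and hence $d_i=0$. This proves the last assertion. □

Under (H1), assumption (H2) says only that the $w^*$-closure of $B$ is a linear space. With infinitely many blocks this is not enough. The following example iterates a classical gap construction of semi-infinite programming (compare [4]).

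**Example 1** Let $\mathbb N=\{0,1,\dots\}$, $X=\mathbb R^{\mathbb N}$ and $C=\mathbb R_+^{\mathbb N}$, and consider
$$\inf_{x\in C}\,(-x_0),\ \text{ s.t. } x_0-1\le0,\quad mx_n-x_{n+1}\le0,\ \ n\in\mathbb N,\ m=1,2,\dots$$
The feasible set and $\operatorname{rec}(P)$ are both $\{0\}$, so $\min(P)=0$. Any finite set of constraints is satisfied by $x=(M^n)_{n\in\mathbb N}$ for $M$ large, whence $\sup(\Delta)\le-1$. The multiplier $1$ on the first constraint gives equality. Thus (H1)–(H3) hold and the duality gap is $1$.

## 3 The min-sup property

In Example 1, each variable can be made positive only at the price of a much larger value of the next one. This escape never produces a recession direction, because no variable is the largest. We show that, under (H1)–(H3), the min-sup property cannot fail without such a chain.

### 3.1 Admissible digraphs

Let $G$ be a digraph with vertex set $I$. For $R\subset I$, put
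$$R^+:=R\cup\{j\in I:\ i\to j\text{ is an arc for some }i\in R\}.$$

**Definition 2** $G$ is *admissible* for (P) if
$$X_R\cap(B\cap X^*_{R^+})^-\subset\operatorname{rec}(P)\quad\text{for every }R\subset I.$$

In words, to certify that a vector supported on $R$ is a recession direction, it suffices to test it against the elements of $B$ that involve only $R$ and its successors. The complete digraph is admissible, and adding arcs preserves admissibility.

Sparse admissible digraphs can be read from the data. Call $\mathcal A\subset B$ a *determining family* if $\mathcal A^-=\operatorname{rec}(P)$; an example is $\mathcal A_P$. Let $G(\mathcal A)$ be the digraph with an arc $i\to j$, for $i\ne j$, whenever some $v\in\mathcal A$ satisfies
$$v_i\notin B\quad\text{and}\quad -v_j\notin B.$$
Such an arc requires $v_i\ne0$ and $v_j\neq0$. It records that a large positive $i$-th term of $v$ might be compensated by a large negative $j$-th term.

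**Lemma 3** *If $\mathcal A$ is a determining family, then $G(\mathcal A)$ is admissible.*

*Proof* Let $d\in X_R\cap(B\cap X^*_{R^+})^-$ and $v\in\mathcal A$. If $v_i\in B$ for all $i\in R$, then $\langle v,d\rangle=\sum_{i\in R}\langle v_i,d\rangle\le0$. Otherwise $-v_j\in B$ for every $j\notin R^+$. Then $v':=v-\sum_{j\notin R^+}v_j$ belongs to $B\cap X^*_{R^+}$, and $\langle v,d\rangle=\langle v',d\rangle\le0$. Hence $d\in\mathcal A^-=\operatorname{rec}(P)$. □

### 3.2 Rays and linearity of the barrier cone

As in infinite graph theory [2, Chapter 8], a *ray* is an infinite path $i_0\to i_1\to\cdots$ with pairwise distinct vertices. A digraph without rays may have cycles, vertices of infinite degree and arbitrarily long paths.

**Definition 3** A ray $(i_n)$ is *controlled* if there is $m$ such that
$$X^*_{i_n}\subset B+X^*_{\{i_0,\dots,i_m\}}\quad\text{for infinitely many }n.$$

Our last assumption is:

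* **(H4)** there is an admissible digraph all of whose rays, if any, are controlled.

**Proposition 2** *Under* (H1)–(H4), $B=\operatorname{rec}(P)^\perp$.

*Proof* Let $G$ be as in (H4) and put $L:=\operatorname{rec}(P)$. By Lemma 1 and (H2), $B\subset L^\perp$.

*Step 1: removing $L$.* Choose a set $E\subset\bigcup_iX_i^*$ whose classes form a basis of $X^*/L^\perp$, and put $B':=B+\operatorname{span}E$. Since $X^*=L^\perp\oplus\operatorname{span}E$, it suffices to prove that $B'=X^*$. We have
$$X_R\cap(B'\cap X^*_{R^+})^-=\{0\}\quad\text{for every }R\subset I.\tag{3.1}$$
Indeed, a vector $d$ in this set belongs to $L$, by admissibility. Each $e\in E$ either lives on a block outside $R$ or satisfies $\pm e\in B'\cap X^*_{R^+}$, and in both cases $\langle e,d\rangle=0$. So all of $X^*$ vanishes at $d$.

*Step 2: comparing the blocks.* Suppose that $B'\ne X^*$. As $B'$ is a convex cone, there are $k\in I$ and $u\in X_k^*\setminus B'$. For each finite set $F\subset B'$, the finitely generated cone $\operatorname{cone}F$ is $w^*$-closed and does not contain $u$. Hence there is $x^F\in X$ with
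$$\langle u,x^F\rangle=1,\qquad\langle v,x^F\rangle\le0\ \text{ for all }v\in F.$$
Fix an ultrafilter on the family of finite subsets of $B'$ which contains $\{F: v\in F\}$ for every $v\in B'$. Limits are taken along this ultrafilter, and "eventually" means "for all $F$ in some member of it". We omit the superscript $F$. Thus
$$v\in B'\ \Longrightarrow\ \langle v,x\rangle\le0\ \text{ eventually}.\tag{3.2}$$

With the notation of Lemma 2, put $s_j:=\max_{a\in Q_j}\langle a,x\rangle\ge0$, and let $\sigma_j$ be the support function of $W_j$. Applying (2.4) to $\pm w/\rho$ and using (3.2), we obtain
$$w\in X_j^*,\ \rho>\sigma_j(w)\ \Longrightarrow\ |\langle w,x\rangle|\le\rho s_j\ \text{ eventually}.\tag{3.3}$$
Taking $w=u$ shows that $s_k>0$ eventually.

Write $i\preceq j$ if, for some $c>0$, $s_i\le cs_j$ eventually. This is a total preorder on $I$. Write $i\prec j$ if $j\preceq i$ fails. In that case, for each $\varepsilon>0$, $s_i<\varepsilon s_j$ eventually. Call an arc $i\to j$ *ascending* if $i\preceq j$.

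*Step 3: if $k\preceq i$, then some finite path of ascending arcs leads from $i$ to a vertex $j$ with $i\prec j$.*

Let $R$ consist of $i$ and all the vertices reachable from $i$ by ascending arcs. Suppose, on the contrary, that $j\preceq i$ for all $j\in R$. Note that $s_i>0$ eventually. For $j\in R$, by (3.3), the formula
$$w\mapsto\lim\,\langle w,x\rangle/s_i$$
defines a linear form on $X_j^*$ which is bounded on $W_j^\circ$. By Lemma 2, it is the evaluation at some $d_j\in X_j$. Setting $d_j=0$ for $j\notin R$, we get $d\in X_R$. Since $Q_i$ has finitely many vertices,
$$\max_{a\in Q_i}\langle a,d\rangle=\lim\,s_i/s_i=1,$$
so $d\ne0$.

If $l\in R^+\setminus R$, there is an arc $j\to l$ with $j\in R$, and this arc is not ascending. Thus $l\prec j\preceq i$. By (3.3), $\lim\langle w,x\rangle/s_i=0$ for all $w\in X_l^*$. Consequently, for every $v\in B'\cap X^*_{R^+}$,
$$\langle v,d\rangle=\lim\,\langle v,x\rangle/s_i\le0,$$
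by (3.2). This contradicts (3.1).

*Step 4: an uncontrolled ray.* Put $j_0:=k$. Given $j_r$ with $k\preceq j_r$, choose by Step 3 a shortest path of ascending arcs from $j_r$ to a vertex $j_{r+1}$ with $j_r\prec j_{r+1}$. Its vertices are distinct, and all but the last are equivalent to $j_r$ for the preorder. The concatenation of these paths therefore has no repeated vertex. It is a ray $(i_n)$ with $i_0\preceq i_1\preceq\cdots$, and
$$\text{for each }m,\quad i_m\prec i_n\ \text{ for all large }n.\tag{3.4}$$

By (H4), there is $m$ such that $X^*_{i_n}\subset B+X^*_{\{i_0,\dots,i_m\}}$ for infinitely many $n$. For such an $n$, each vertex $a$ of $Q_{i_n}$ has the form $b+\sum_{l\le m}w_l$, with $b\in B$ and $w_l\in X^*_{i_l}$. By (3.2) and (3.3), $\langle a,x\rangle\le c_as_{i_m}$ eventually, for some $c_a>0$. Hence $i_n\preceq i_m$ for infinitely many $n$, contradicting (3.4). □

Producing a recession direction by normalizing a single block is an idea from no-arbitrage theory [9, 13], where it is combined with induction over finitely many stages. The preorder $\preceq$ takes the place of that induction here.

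### 3.3 The main result

**Theorem 1** *Let $X=\prod_{i\in I}X_i$ be a product of separated locally convex spaces, $C\subset X$ a non-empty closed convex set, and $f,f_t\in\Gamma(X)$, $t\in T$. Assume that $\sup(\Delta)<+\infty$, that $\operatorname{rec}(P)$ is a linear space, that every block is regular, and that some admissible digraph has no ray, or has only controlled rays. Then*
$$\min(P)=\sup(\Delta)\in\mathbb R,$$
*and $S(P)$ is the sum of a non-empty weakly compact convex set and $\operatorname{rec}(P)$. The projection of $\operatorname{rec}(P)$ on each block is finite dimensional.*

*Proof* By Proposition 2, $B$ is a linear space, so Proposition 1 applies. □

**Remark 2** If $I$ is finite, (H4) holds trivially. For one block, (H1) and (LC) imply (H3), by Remark 1(b) with $\varphi=f+\delta_C+\sum_t\bar\lambda_tf_t$. So Theorem 1 contains [7, Theorem 2]. By Remark 1(c), it also contains [3, Theorem 3.1] for the Lagrangian dual with unrestricted finite supports; the restricted duals of [3] are not considered here. Both earlier theorems force $\operatorname{rec}(P)$ to be finite dimensional, while Theorem 1 does not (Example 2).

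**Remark 3** Controlled rays occur in infinite horizon models. Let $I=\mathbb N$, with finite dimensional normed blocks and $C=X$, and let each of $f,f_t$ depend on two consecutive blocks. Suppose that the constraints include $\|x_{n+1}\|-\langle a_n,x_n\rangle-b_n\le0$ for all $n$. Then $X_{n+1}^*\subset B+X_n^*$. Every ray of $G(\mathcal A_P)$ has the form $n\to n+1\to\cdots$, and is therefore controlled.

As a condition on the digraph alone, the absence of rays cannot be weakened.

**Theorem 2** *Let $X_i\neq\{0\}$ for all $i$, and let $G$ be a digraph on $I$. The following statements are equivalent:*

(i) *$G$ has no ray.*

(ii) *Every problem* (P) *on $X$ which satisfies* (H1)–(H3)*, and for which $G$ is admissible, has the min-sup property.*

(iii) *Every such problem whose feasible set is a singleton satisfies $\inf(P)=\sup(\Delta)$.*

*Proof* Theorem 1 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is obvious. Suppose that $G$ has a ray $(i_n)$. Choose $z_n\in X_{i_n}$ and $z_n^*\in X^*_{i_n}$ with $\langle z_n^*,z_n\rangle=1$. Let $C=\prod_iC_i$, where $C_{i_n}=\mathbb R_+z_n$ and $C_i=\{0\}$ off the ray. Consider Example 1 with $\langle z_n^*,x\rangle$ in place of $x_n$.

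The feasible set and the recession cone are $\{0\}$, and $\sup(\Delta)=-1<0=\min(P)$. The blocks are regular, by Remark 1(b) with $\varphi=\delta_{C_i}$, $\alpha=0$ and $\lambda=0$. The cones $C_i^-\subset X_i^*$, together with the forms $mz_n^*-z^*_{n+1}$, make up a determining family $\mathcal A$. Since $-z^*_{n+1}\in B$, the only possible arcs of $G(\mathcal A)$ are $i_n\to i_{n+1}$. So $G$ is admissible by Lemma 3, and (iii) fails. □

**Remark 4** Theorem 2 concerns a class of problems. For a single problem with $\operatorname{rec}(P)=\{0\}$, assumption (H4) is necessary for the conclusion of Theorem 1 to persist under linear perturbations of $f$. Indeed, suppose that the dual value for the objective $f-u$ exceeds $-\infty$ for all $u$ in an absorbing subset of $X^*$. These $u$ belong to $B$, so $B=X^*$, and the digraph without arcs is admissible.

## 4 Applications

### 4.1 The finite intersection property

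Let $H$ be an undirected graph on $I$. An *$H$-cylinder* is a closed convex subset of $\mathbb R^I$ defined by conditions on finitely many coordinates which are pairwise adjacent in $H$. In contrast with [7, Corollary 2], the next result has no compactness assumption.

**Corollary 1** *The graph $H$ has no infinite path if and only if every family $\{C_t,\ t\in T\}$ of $H$-cylinders with the finite intersection property, for which $\bigcap_t(C_t)_\infty$ is a linear space, has non-empty intersection.*

*Proof* Suppose that $H$ has no infinite path. Take $C=\mathbb R^I$, $f=0$ and $f_t=\delta_{C_t}$. Then $\sup(\Delta)=0$, and every arc of $G(\mathcal A_P)$ is an edge of $H$. Theorem 1 gives $\bigcap_tC_t=S(P)\neq\emptyset$.

Conversely, let $(i_n)$ be an infinite path. Consider the cylinders $\{x_{i_0}\ge1\}$, $\{0\le mx_{i_n}\le x_{i_{n+1}}\}$ for $m\ge1$ and $n\ge0$, and $\{x_i=0\}$ for $i$ off the path. They have the finite intersection property, their common recession cone is $\{0\}$, and their intersection is empty. □

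### 4.2 Problems on trees

Let $I$ be a tree with root $o$, and let $[i]$ be the finite set of nodes on the path from $o$ to $i$. Say that $g\in\Gamma(X)$ is *tree-structured* if either it depends only on the blocks in some $[i]$, or
$$g=\psi+\sum_{i\in I}g_i,\tag{4.1}$$
where $\psi\in\Gamma(X)$ depends only on the block $o$, and each $g_i\in\Gamma(X)$ is nonnegative and depends only on the blocks in $[i]$.

**Corollary 2** *Assume that the tree has no infinite branch, that $C=X$, and that $f$ and all $f_t$ are tree-structured. If* (H1)–(H3) *hold, then so do the conclusions of Theorem 1.*

*Proof* Let $G$ join distinct nodes $i,j$ in both directions whenever $i\in[j]$. Suppose that a tail of a ray lies in the subtree rooted at some node. The ray visits that node at most once, so a further tail lies in the subtree rooted at one of its children. Starting at $o$ and iterating, we would obtain an infinite branch. Hence $G$ has no ray.

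To prove admissibility, let $R\ne\emptyset$ and $d\in X_R\cap(B\cap X^*_{R^+})^-$. Note that $o\in R^+$, and that $[i]\subset R^+$ whenever $[i]$ meets $R$. Let $g$ be $f$ or one of the $f_t$. If $\tilde g\in\Gamma(X)$ satisfies $\tilde g\le g$ and depends only on the blocks in $R^+$, then $\operatorname{dom}\tilde g^*\subset B\cap X^*_{R^+}$. By (2.1),
$$\tilde g(\cdot+d)\le\tilde g.\tag{4.2}$$

If $g$ depends only on the blocks in $[i]$, then either $[i]$ misses $R$ and $g(\cdot+d)=g$, or (4.2) applies to $\tilde g=g$. If $g$ has the form (4.1), let $J\subset I$ be finite. Apply (4.2) to the sum of $\psi$ and those $g_i$, $i\in J$, for which $[i]$ meets $R$. The other $g_i$ are invariant under translation by $d$, so $(\psi+\sum_{i\in J}g_i)(\cdot+d)\le g$. Taking the supremum over $J$ gives $g(\cdot+d)\le g$. Thus $d\in\operatorname{rec}(P)$, and Theorem 1 applies. □

On a scenario tree, the two kinds of functions describe pathwise constraints and expectations of nonnegative costs. The results of [13] allow a general probability space but require a fixed finite horizon. Corollary 2 is limited to trees, but it allows scenarios of unbounded finite length, infinite dimensional regular blocks, and arbitrarily many expectation constraints.

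## 5 Linear infinite problems

For linear constraints there is a second way of excluding the behavior of Example 1. Say that a subset $\mathcal A$ of a real vector space has *finite width* if it is the union of an increasing sequence of finite sets $\mathcal A_n$ such that the spaces
$$U_n:=\operatorname{span}\mathcal A_n\cap\operatorname{span}(\mathcal A\setminus\mathcal A_n)$$
have bounded dimension. The number $\dim U_n$ is the usual matroid connectivity of $\mathcal A_n$ [12]. The following lemma extends a form of Stiemke's theorem [16] from finite sets to sets of finite width.

**Lemma 4** *Let $\mathcal A$ have finite width, and put $V:=\operatorname{span}\mathcal A$ and $K:=\operatorname{cone}\mathcal A$. If $K\ne V$, then some nonzero linear form on $V$ is nonpositive on $\mathcal A$.*

*Proof* Let $z_p$ be the sum of the elements of $\mathcal A_p$, and put
$$H_p:=\{v\in V:\ cz_p+v\in K\text{ and }cz_p-v\in K\text{ for some }c>0\}.$$
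These subspaces increase with $p$, and $\mathcal A_p\subset H_p$, so their union is $V$. If $v,v'\in K$ and $v+v'\in H_p$, then $v\in H_p$. Hence, for finitely many $a_l\in\mathcal A$ and $\beta_l>0$,
$$\sum_l\beta_la_l\in H_p\ \Longrightarrow\ a_l\in H_p\ \text{ for all }l.\tag{5.1}$$
Applying this to $cz_p+v\in K$, for $v\in H_p$, shows that $H_p$ is spanned by $\mathcal A\cap H_p$.

If $H_p=V$ for some $p$, then $z_p$ is in the algebraic interior of the cone $K\ne V$, and the algebraic separation theorem gives the result.

Otherwise, pass to a subsequence of the $H_p$ and relabel it as $H_0\subsetneq H_1\subsetneq\cdots$, leaving the labels of $\mathcal A_n$ and $U_n$ unchanged. The integers $\omega_p:=\limsup_n\dim(H_p\cap U_n)$ are bounded and nondecreasing. Discarding finitely many $H_p$ and relabeling again, we may assume that $\omega_p=\omega_0$ for all $p$.

Infinitely many $n$ satisfy $\dim(H_0\cap U_n)=\omega_0$, while for fixed $p$ all large $n$ satisfy $\dim(H_p\cap U_n)\le\omega_0$. We can therefore choose $n_1<n_2<\cdots$ such that, for $p\ge1$,
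$$H_p\cap U_{n_p}\subset H_0\qquad\text{and}\qquad R_p:=\mathcal A_{n_p}\cap(H_p\setminus H_{p-1})\neq\emptyset.$$

Put $F_p:=\operatorname{span}(\mathcal A\setminus\mathcal A_{n_p})$. We claim that $\operatorname{co}R_p$ does not meet $H_{p-1}+F_p$. Suppose that $b$ lies in both. Since $H_{p-1}$ is spanned by elements of $\mathcal A$, we can write $b=v+v'$ with $v\in\operatorname{span}(\mathcal A_{n_p}\cap H_{p-1})$ and $v'\in F_p$. Then $v'=b-v\in H_p\cap U_{n_p}\subset H_0$. So $b\in H_{p-1}$, contradicting (5.1).

Separate the image of the polytope $\operatorname{co}R_p$ from the origin in $V/(H_{p-1}+F_p)$. This gives a linear form $\xi_p$ on $V$ which vanishes on $H_{p-1}+F_p$ and is negative on $R_p$. Since $R_p$ is finite, we can choose $M_p>0$ recursively so that $\sum_{q\le p}M_q\xi_q$ is negative on $R_p$. The form
$$\xi:=\sum_{q\ge1}M_q\xi_q$$
is well defined, because $\xi_q$ vanishes on $H_p$ for $q>p$. It vanishes on $H_0$.

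Let $a\in\mathcal A\cap(H_p\setminus H_{p-1})$. If $a\in\mathcal A_{n_p}$, then $a\in R_p$ and $\xi(a)<0$. Otherwise $a\in F_q$ for all $q\le p$, and $\xi(a)=0$. So $\xi$ is the required form. □

**Theorem 3** *Let $X=\mathbb R^I$. Assume* (H1) *and* (H2)*, and that* (P) *has a determining family of finite width. Then the conclusions of Theorem 1 hold.*

*Proof* Let $\mathcal A$ be such a family and $V:=\operatorname{span}\mathcal A$. Since $X$ is the algebraic dual of $X^*$, every linear form on $V$ is the evaluation at a point of $X$, and $V^{\perp\perp}=V$.

If $\operatorname{cone}\mathcal A\ne V$, Lemma 4 gives $d\in\mathcal A^-=\operatorname{rec}(P)$ with $-d\notin\mathcal A^-$, contrary to (H2). Hence $V=\operatorname{cone}\mathcal A\subset B$ and $\operatorname{rec}(P)=V^\perp$. By Lemma 1, $B\subset V^{\perp\perp}=V$. So $B$ is linear, and Proposition 1 applies by Remark 1(a). □

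**Remark 5** Bounded width cannot be relaxed to slowly growing width. Let $e_n$ denote the coordinate forms. In Example 1, the forms $-e_n$ and $me_n-e_{n+1}$ make up a determining family. Fix an enumeration of it, and any nondecreasing unbounded sequence of integers $k_n\ge2$. At step $n$, select the first unused member lying in $\operatorname{span}\{e_0,\dots,e_{k_n-1}\}$. This exhausts the family one element at a time, with $\dim U_n\le k_n$, and yet there is a duality gap.

Consider now the linear infinite problem
$$(P)\qquad\inf_x\sum_{i\in I}c_ix_i,\ \text{ s.t. } x\in\mathbb R_+^I,\ \ \sum_{i\in I}a_{ti}x_i\le b_t,\ t\in T.$$
We assume that each of the *rows* $c$ and $a_t$, $t\in T$, has only finitely many negative entries; it may have infinitely many positive ones. A *truncation* of a row is obtained by keeping finitely many entries, including all the negative ones, and setting the others to zero. On $C=\mathbb R^I_+$ each row is the supremum of its truncations. So the data, extended by $+\infty$ outside $C$, belong to $\Gamma(\mathbb R^I)$. The dual reads
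$$(\Delta)\qquad\sup_\lambda\Big(-\sum_{t}\lambda_tb_t\Big),\ \text{ s.t. }\lambda\in\mathbb P(T),\ \ c+\sum_t\lambda_ta_t\ge0.$$

**Corollary 3** *For this problem, assume that $d=0$ is the only solution of*
$$d\ge0,\qquad\sum_ic_id_i\le0,\qquad\sum_ia_{ti}d_i\le0,\ t\in T,$$
*and that one of the following conditions holds:*

(a) *The digraph with an arc $i\to j$ whenever some row is positive at $i$ and negative at $j$ has no ray.*

(b) *$I=\mathbb N$, each column has finitely many nonzero entries, and there is $w$ such that all but finitely many rows are supported on at most $w$ consecutive indices.*

*Then either $\inf(P)=\sup(\Delta)=+\infty$, or $\min(P)=\sup(\Delta)\in\mathbb R$ and $S(P)$ is compact.*

*Proof* We have $\operatorname{rec}(P)=\{0\}$, and we may assume (H1).

(a) The forms $-e_i$ and the truncations of the rows make up a determining family $\mathcal A$. Since $-e_i\in B$ for all $i$, the digraph $G(\mathcal A)$ is contained in the one described in (a). Lemma 3 and Theorem 1 apply.

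(b) Let $r$ be the number of exceptional rows, among which we count $c$, and let $n_0$ bound the indices of their negative entries. For $n\ge n_0$, let $\mathcal A_n$ consist of:

* the forms $-e_i$ with $i\le n$;
* the non-exceptional rows having a nonzero entry in $[0,n]$;
* the truncations of the exceptional rows to $[0,m]$, for $n_0\le m\le n$.

These finite sets increase to a determining family $\mathcal A$. The elements of $\operatorname{span}\mathcal A_n$ are supported on $[0,n+w]$. Each element of $\operatorname{span}(\mathcal A\setminus\mathcal A_n)$ is a combination of the $r$ truncations to $[0,n]$, plus a form supported beyond $n$. Hence $\dim U_n\le r+w$, and Theorem 3 applies. □

**Example 2** Consider
$$\inf_{x\in\mathbb R_+^{\mathbb N}}(-x_0),\ \text{ s.t. }\ x_n-\tfrac12x_0\le1,\quad x_0-x_n\le\tfrac1n,\quad n\ge1.$$
A recession direction satisfies $0\le d_0\le d_n\le d_0/2$, so it is zero. The digraph in (a) has the arcs $0\to n$ and $n\to0$, and no ray. Thus Corollary 3 applies. Indeed, $\min(P)=-2$ is attained at $x=(2,2,\dots)$, and the multiplier $2$ on both constraints of index $n$ gives the dual value $-2-2/n$.

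Condition (LC) fails here, because every non-empty sublevel set of a Lagrangian contains a translate of an infinite dimensional orthant.

Finally, treat $x\ge0$ as a family of constraints and substitute $x_n=y_n-z_n$ for $n\ge1$, with blocks $(y_n,z_n)\in\mathbb R^2$. Corollary 2 applies to the resulting problem. Its recession cone is an infinite dimensional linear space, so it is covered by neither [7, Theorem 2] nor [3, Theorem 3.1].
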